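# A Short Proof for the Complexity of Admissibility in Omega-Regular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brenguier, Raskin and Sassolas studied turn-based multiplayer games on finite graphs with Muller objectives given by circuits. They showed that it is PSPACE-complete to decide whether some iteratively admissible profile has prescribed winners and losers. We give a short proof of this theorem. Its only external ingredients are the determinacy and the complexity of two-player zero-sum Muller games. Each round of elimination is computed from the outcomes of the previous round alone. For Büchi objectives this gives a polynomial-time algorithm, where the earlier bound was NP ∩ coNP.

## 1 Introduction

A system whose components pursue different goals can be modelled as a multiplayer game on a finite graph. One strategy *dominates* another if it wins whenever the other does, and sometimes when the other does not. Rational players discard their dominated strategies. This may leave further strategies dominated, so the elimination is repeated. The strategies that are never discarded are *iteratively admissible*.

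Berwanger [3] developed this notion for infinite turn-based games of perfect information. Brenguier, Raskin and Sassolas [6] then studied the *winning coalition problem*, which asks for an iteratively admissible profile with prescribed winners and losers. Their main theorem is that this problem is PSPACE-complete for Muller objectives given by circuits, even with two players.

Their proof first establishes closure properties of the surviving strategies. It then describes the outcomes by three separate dominance arguments. Its most delicate step decides whether a player has a *surviving* strategy that beats all surviving opponents. This takes two more dominance arguments and a second recursion, which tracks the runs allowed by the surviving strategies of a single player. The result is a game with one implication for each earlier round.

We prove the same theorem (Theorem 4.1) using two ideas.

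1. **Rank all strategies, eliminated or not.** At a given history, record the last round whose opponents can make a strategy win, and the last round whose opponents can make it lose. These pairs form a chain, and the survivors are the strategies that are best at every history they allow. One dominance argument proves this. Afterwards, a strategy that beats the surviving opponents is a valid witness whether or not it has survived.

2. **Use a game that refers only to the current outcomes.** A player beats all surviving opponents exactly when he can force, in the current graph, one of two things. Either the run is winning, or it is no longer an outcome and the opponents had infinitely many occasions to help him. The second recursion is then unnecessary.

For Büchi objectives the new game is a parity game with four colours. The winning coalition problem is therefore in P, which improves the bound NP ∩ coNP of [6]. We also recover the PSPACE-completeness results of [6] for LTL model-checking in Muller games and for the winning coalition problem with weak Muller, safety or reachability objectives.

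**Related work.** The description of admissible strategies by what they achieve after each history is due to Berwanger [3]; Faella [9] gives a one-round version. Our dominance argument follows theirs. Improving a strategy history by history is a standard way to obtain an admissible one [3, 4, 8]. Strategies that are undominated for a whole chain of environments are studied by Aminof et al. [1]. Comparison with strategies that have already been eliminated is familiar from strategic games [2].

The help states and the form of the condition in Proposition 4.2 come from [6], as do the ideas behind the lower bounds and the layers of Section 5. The later papers [4, 5] treat a single round, and [5] solves that case in polynomial time for Büchi objectives. To our knowledge, the game in the second idea and the polynomial bound for unbounded iteration are new.

**Organization of the paper.** Section 2 fixes the setting. Section 3 describes the surviving strategies for arbitrary objectives. Sections 4.1–4.4 prove the main theorem. Sections 4.5, 4.6 and 5 derive the other results.

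## 2 Definitions

### 2.1 Multiplayer games

A *game* consists of a finite set $P$ of players, a finite graph $(V,E)$ without dead ends, a partition $V=\biguplus_{i\in P}V_i$, and a winning condition $\mathrm{Win}_i\subseteq V^\omega$ for each player. A *history* is a non-empty finite path and a *run* is an infinite path. A path goes *through* a history $h$ if $h$ is a prefix of it.

A *strategy* of player $i$ maps each history $h$ ending in $V_i$ to a successor of its last state $\mathrm{last}(h)$. A *profile* is a tuple of strategies of distinct players. A path is *consistent* with a strategy, or with a profile, if it makes the prescribed moves. The *outcome* from a state $s$ of a profile for all players is the unique run from $s$ consistent with it.

### 2.2 Winning conditions

Let $\mathrm{GF}(X)$ be the set of runs that visit $X\subseteq V$ infinitely often. A *Büchi* condition has the form $\mathrm{GF}(F_i)$. A *Muller* condition is given by a Boolean circuit with inputs $V$, evaluated on the set of states visited infinitely often. Both are *prefix-independent*: adding or removing a finite prefix does not affect membership. A *weak Muller* condition evaluates its circuit on the set of all visited states. *Safety* (avoid a given set) and *reachability* (visit a given set) are special cases.

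**Theorem 2.1** ([7, 10, 11]). *Two-player zero-sum Muller games on finite graphs are determined. When the condition is given by a circuit, deciding the winner from a given state is PSPACE-complete.*

### 2.3 Admissibility

For a product $S=\prod_i S_i$ of sets of strategies, put $S_{-i}=\prod_{j\ne i}S_j$. To a strategy $\sigma\in S_i$ associate the set of pairs $(s,\pi)\in V\times S_{-i}$ such that the outcome of $(\sigma,\pi)$ from $s$ is in $\mathrm{Win}_i$. A strategy $\tau\in S_i$ *dominates* $\sigma$ in $S$ if its set strictly contains that of $\sigma$.

Let $S^0_i$ contain all strategies of player $i$. Let $S^{n+1}_i$ contain the members of $S^n_i$ that are not dominated in $S^n=\prod_i S^n_i$. The *iteratively admissible* profiles are those of $S^*=\bigcap_n S^n$.

We write $O^n$ and $O^*$ for the sets of outcomes, from all states, of $S^n$ and $S^*$. Since $S^n$ is a product,

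$$\rho\in O^n\iff \text{for every } i,\ \rho \text{ is consistent with some member of } S^n_i. \tag{1}$$

### 2.4 Decision problems

**Winning coalition problem.** The input is a game, a state $s$ and sets $W,L\subseteq P$. The question is whether some run of $O^*$ from $s$ is winning for every player of $W$ and losing for every player of $L$.

**Model-checking under admissibility.** The input is a game, a state $s$ and an LTL formula $\psi$ over $V$. The question is whether all runs of $O^*$ from $s$ satisfy $\psi$.

## 3 Arbitrary objectives

This section makes no assumption on the winning conditions. We fix a player $i$ and a round $n\ge0$. The words "winning" and "losing" refer to $\mathrm{Win}_i$, and the other players are the *opponents*.

### 3.1 Ranking strategies at a history

The *level* $\lambda(x)$ of a path $x$ is the largest $m\le n$ such that $x$ is consistent with a profile of $S^m_{-i}$.

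Let $\sigma$ be any strategy of player $i$, and let $h$ be a history consistent with it. Among the runs through $h$ consistent with $\sigma$, let $w(h,\sigma)$ be the highest level of a winning run and $\ell(h,\sigma)$ the highest level of a losing run. Each is $-1$ if there is no such run.

No run through $h$ has level above $\lambda(h)$. Playing $\sigma$ against a profile that witnesses $\lambda(h)$ gives a run of that level. Hence

$$\max\{w(h,\sigma),\ \ell(h,\sigma)\}=\lambda(h). \tag{2}$$

Say that $\sigma$ is *at least as good as* $\tau$ at $h$ if $w(h,\sigma)\ge w(h,\tau)$ and $\ell(h,\sigma)\le \ell(h,\tau)$. By (2), with $\lambda=\lambda(h)$, the possible pairs $(w,\ell)$ form a finite chain:

$$(-1,\lambda)<\dots<(\lambda,\lambda)<\dots<(\lambda,-1).$$

So among the strategies consistent with $h$, some are at least as good at $h$ as all the others. We call them *$n$-optimal at $h$*. A strategy is *$n$-optimal* if it is $n$-optimal at every history consistent with it. By convention, every strategy is $(-1)$-optimal.

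**Theorem 3.1.** *The set $S^{n+1}_i$ is non-empty, and consists exactly of the $n$-optimal strategies of player $i$.*

The proof uses two observations and one lemma.

**From one round to the next.** Say that $\sigma$ *can win* at $h$ if $w(h,\sigma)=n$, and that it *cannot lose* at $h$ if $\ell(h,\sigma)<n$. A history is *$n$-hopeful* if some strategy consistent with it can win there. It is *$n$-sure* if some such strategy cannot lose there. For $m\le n$, an $m$-sure history is $n$-sure, because $S^n_{-i}\subseteq S^m_{-i}$.

Replacing $n$ by $n-1$ truncates $w$ and $\ell$ at $n-1$, which preserves the relation "at least as good". Therefore $\sigma$ is $n$-optimal at $h$ if and only if it is $(n-1)$-optimal at $h$ and satisfies:

- **(C1)** if $h$ is $n$-hopeful, then $\sigma$ can win at $h$;
- **(C2)** if $h$ is $n$-sure, then $\sigma$ cannot lose at $h$.

**Shifting.** Let $\sigma$ and $\tau$ be consistent with $h$. The strategy $\sigma[h\leftarrow\tau]$ plays as $\tau$ on the histories through $h$, and as $\sigma$ elsewhere. If $\sigma$ and $\tau$ are $n$-optimal, then so is $\sigma[h\leftarrow\tau]$. Indeed, they have the same pair $(w,\ell)$ at $h$, so the exchange changes no pair at a prefix of $h$. At any other history the pair is that of $\sigma$ or that of $\tau$.

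### 3.2 Improving a strategy

**Lemma 3.2.** *Let $\sigma$ be $(n-1)$-optimal, and let $x$ be a history or run consistent with $\sigma$. There is an $(n-1)$-optimal strategy $\sigma'$, consistent with $x$, that is $n$-optimal at all histories consistent with it except possibly the proper prefixes of $x$.*

*Proof.* The strategy $\sigma'$ starts by following $\sigma$. Suppose it reaches a history $h$, not a proper prefix of $x$, at which the strategy it follows is not $n$-optimal. It then *switches* to a strategy that is $n$-optimal at $h$. On histories that it cannot reach, $\sigma'$ is arbitrary.

Let $\tau_h$ be the strategy followed at $h$, after the switch if there is one, and let $(w_h,\ell_h)$ be its pair at $h$. Note that $\ell_h$ never increases along a path consistent with $\sigma'$. At proper prefixes of $x$ we have $\tau_h=\sigma$, and elsewhere $\tau_h$ is $n$-optimal at $h$. So it suffices to show that $\sigma'$ is at least as good as $\tau_h$ at $h$.

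*Losing runs.* Suppose that a losing run $\rho$ through $h$ is consistent with $\sigma'$ and has $\lambda(\rho)>\ell_h$. At each longer prefix $g$ of $\rho$, the strategy being followed has $\ell\le\ell_h<\lambda(g)$. By (2), its $w$ is already as large as possible, so a switch at $g$ strictly lowers $\ell$. Hence $\rho$ has finitely many switches, and is consistent with $\tau_g$ for some prefix $g$ through $h$. Then $\lambda(\rho)\le\ell_g\le\ell_h$, a contradiction.

*Winning runs.* Suppose that $w_h\ge0$. From $h$, follow a winning run of level $w_h$ consistent with $\tau_h$. If a switch occurs at $g$, continue along a winning run through $g$ of level $w_g$ consistent with $\tau_g$, and so on. Along this path $w_g$ never decreases, $\ell_g$ never increases, and each switch changes one of them. So the switches stop. We obtain a winning run through $h$, consistent with $\sigma'$, of level at least $w_h$. ∎

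*Proof of Theorem 3.1.* Assume by induction that, for every player $j$, the set $S^n_j$ is non-empty and consists of his $(n-1)$-optimal strategies. In particular it is closed under shifting. Every $n$-optimal strategy lies in $S^n_i$, and Lemma 3.2 provides one when $x$ is a single state.

Let $\sigma\in S^n_i$ fail to be $n$-optimal at a history $h$ consistent with it. Lemma 3.2 with $x=h$ gives $\tau\in S^n_i$ that is $n$-optimal at $h$. Consider the runs through $h$ played against $S^n_{-i}$. If $\sigma$ violates (C1), then $\sigma$ always loses and $\tau$ sometimes wins. If $\sigma$ violates (C2), then $\tau$ always wins and $\sigma$ sometimes loses. Shifting at $h$ changes no other outcome, so $\sigma[h\leftarrow\tau]\in S^n_i$ dominates $\sigma$.

Conversely, let $\sigma$ be $n$-optimal. Suppose that $\tau\in S^n_i$ wins and $\sigma$ loses from some state against some profile of $S^n_{-i}$. The longest common prefix $h$ of the two outcomes ends in $V_i$, and $\sigma(h)\ne\tau(h)$. We have $w(h,\tau)=\ell(h,\sigma)=n$, so optimality gives $w(h,\sigma)=\ell(h,\tau)=n$.

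Thus there are $\pi,\pi'\in S^n_{-i}$ such that $\sigma$ wins through $h$ against $\pi$, and $\tau$ loses through $h$ against $\pi'$. Both profiles are consistent with $g=h\cdot\tau(h)$. Against $(\pi_j[g\leftarrow\pi'_j])_{j\ne i}\in S^n_{-i}$, the strategy $\sigma$ wins and $\tau$ loses. So $\tau$ does not dominate $\sigma$. ∎

## 4 Prefix-independent objectives

We now prove the main theorem of [6].

**Theorem 4.1.** *For Muller conditions given by circuits, the winning coalition problem is PSPACE-complete. It is PSPACE-hard already for two players.*

Sections 4.1–4.3 assume only that all winning conditions are prefix-independent.

### 4.1 One round of elimination

We define graphs $G^n=(V,E^n)$, starting from $E^0=E$. From $G^n$ and $O^n$, define the following sets for each player $i$.

- $C^n_i$ is the set of states from which some run of $O^n$ is in $\mathrm{Win}_i$.
- $H^n_i$, the set of *help states*, consists of the states outside $V_i$ with at least two $G^n$-successors in $C^n_i$.
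- $A^n_i$ is the set of states from which player $i$, playing in $G^n$ against all the others, can enforce
$$\Omega^n_i=\mathrm{Win}_i\ \cup\ \big(\mathrm{GF}(H^n_i)\setminus O^n\big).$$
- $K^n_i=(V\setminus C^n_i)\cup(H^n_i\setminus A^n_i)$.

An edge of $G^n$ is a *mistake of player $i$ in round $n$* if it starts in $V_i$ and leaves $C^n_i$ or leaves $A^n_i$. We obtain $E^{n+1}$ from $E^n$ by deleting the mistakes of all players.

**Proposition 4.2.** *The set $O^{n+1}$ consists of the runs of $G^{n+1}$ that belong to*
$$O^n\cap\bigcap_{i\in P}\big(\mathrm{Win}_i\cup \mathrm{GF}(K^n_i)\big).$$

**Example 4.3.** Player 1 owns $a$, with successors $b$ and $c$. Player 2 owns $b$, with successors $a$ and $d$, and $c$, with successors $d$ and $e$. The states $d$ and $e$ have only self-loops. The Büchi sets are $F_1=\{a,e\}$ and $F_2=\{d,e\}$. No edge is ever a mistake, $K^0_1=\{d\}$ and $K^0_2=\emptyset$. So $O^1$ consists of the runs that reach $d$ or $e$.

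The run $(ab)^\omega$ is consistent with a member of $S^1_1$. It is consistent with no member of $S^2_1$, since such a strategy would lose from $a$ against all of $S^1_2$. Thus a player may stop allowing a run after it has ceased to be an outcome. The single-player recurrence in the arXiv version of [6] misses this case. Our proof never needs to describe the runs that one player allows outside $O^n$.

### 4.2 Characterizing the outcomes

We prove Proposition 4.2 and the two lemmas below together, by induction on $n$. Assume all three for the rounds $m<n$. Fix $i$, and write $C,H,A,K$ for his sets in round $n$. By (1), a run consistent with a member of $S^n_i$ has level $n$ exactly when it is in $O^n$. We record four facts.

**(F1)** *The histories of $G^n$ are exactly the prefixes of runs of $O^n$.* By induction, $O^n$ consists of the runs of $G^n$ that satisfy a prefix-independent condition. Since $S^n\ne\emptyset$, such a run starts from every state. In particular, $G^n$ has no dead end.

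**(F2)** *For any player $j$, if $\sigma\in S^n_j$ is consistent with a history $h$ of $G^n$, then it is consistent with a run of $O^n$ through $h$.* To see this, substitute $\sigma$ into a profile of $S^n$ that produces $h$. In particular, $\sigma$ does not leave $G^n$ at $h$.

**(F3)** *In $G^n$, no edge enters $C$ from outside, every state of $C$ has a successor in $C$, and no opponent's edge leaves $A$.* This follows from prefix-independence.

**(F4)** *Let $\rho$ be a losing run consistent with a strategy $\sigma$ of player $i$. If every prefix of $\rho$ extends to a winning run of $O^n$ consistent with $\sigma$, then $\rho\in\mathrm{GF}(H)$.* These winning runs branch off $\rho$ arbitrarily late. Each branching is at an opponent's state, and both successors are in $C$.

**Lemma 4.4.** *A history $h$ of $G^n$ is $n$-hopeful if and only if it ends in $C$. It is $n$-sure if and only if it ends in $A$.*

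*Proof.* By (F1), Theorem 3.1 and Lemma 3.2, some $\sigma\in S^n_i$ is consistent with $h$ and $n$-optimal at $h$.

If $h$ is $n$-hopeful, then $\sigma$ has a winning run of $O^n$ through $h$, so $h$ ends in $C$. Conversely, if $h$ ends in $C$, then it extends to a winning run of $O^n$. Any strategy consistent with that run can win at $h$.

Suppose that $h$ is $n$-sure. Then all runs of $O^n$ through $h$ consistent with $\sigma$ are winning. Let $\rho$ be a losing run of $G^n$ through $h$ consistent with $\sigma$. It is not in $O^n$, and by (F2) and (F4) it is in $\mathrm{GF}(H)$. By (F2), the continuation of $\sigma$ after $h$ is a strategy in $G^n$, and we have shown that it enforces $\Omega^n_i$. So $h$ ends in $A$.

Conversely, suppose that $h$ ends in $A$. Let $\tau$ follow $h$ and then play a strategy that enforces $\Omega^n_i$ in $G^n$. At the first $n$-sure history through $h$, if any, $\tau$ changes to a strategy that cannot lose there. Assume for contradiction that some losing run $\rho$ through $h$, of level $n$, is consistent with $\tau$.

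Then no prefix of $\rho$ through $h$ is $n$-sure. So player $i$ stays in $G^n$, and by (F2) the opponents do too. Hence $\rho\in\mathrm{GF}(H)\setminus O^n$.

We show by induction that $\rho\in O^m$ for all $m\le n$, which is the desired contradiction. The case $m=0$ is clear, so let $\rho\in O^m$ with $m<n$. After $h$ the run avoids $A^m_i$, because $m$-sure histories are $n$-sure. Also $H\subseteq H^m_i$, because $E^n\subseteq E^m$ and $O^n\subseteq O^m$. Therefore $\rho\in\mathrm{GF}(K^m_i)$. As a run of $G^n$, it contains no mistake of round $m$. By Lemma 4.5 for round $m$, it is consistent with a member of $S^{m+1}_i$. Since it has level $n\geq m+1$, (1) gives $\rho\in O^{m+1}$. ∎

A one-state history has level $n$, so Lemma 4.4 and (2) give $A\subseteq C$. Hence $A\cap K=\emptyset$.

**Lemma 4.5.** *A run $\rho\in O^n$ is consistent with a member of $S^{n+1}_i$ if and only if it contains no mistake of player $i$ in round $n$ and belongs to $\mathrm{Win}_i\cup\mathrm{GF}(K)$.*

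*Proof.* We use Theorem 3.1 and Lemma 4.4 throughout.

Let $\rho$ be consistent with $\sigma\in S^{n+1}_i$. If a prefix $h$ of $\rho$ ends in $V_i$, then $\sigma$ allows the same runs through $h$ as through $h\cdot\sigma(h)$. By (C1) and (C2), this move leaves neither $C$ nor $A$.

Now suppose that $\rho$ is losing. By (C2) it avoids $A$. If it visits $V\setminus C$, it stays there by (F3). Otherwise (C1) and (F4) give $\rho\in\mathrm{GF}(H)$. In both cases $\rho\in\mathrm{GF}(K)$.

For the converse, Lemma 3.2 with $x=\rho$ gives $\sigma\in S^n_i$ that is consistent with $\rho$ and $n$-optimal off $\rho$. Call a history of $G^n$ an *exit* if it follows $\rho$ except for its last move, which is an opponent's move off $\rho$. The strategy $\sigma$ is $n$-optimal at every exit. It remains to check (C1) and (C2) at each prefix $h$ of $\rho$.

*(C1).* Let $h$ end in $C$. If $\rho$ is winning, then $\sigma$ can win at $h$. Otherwise $\rho\in\mathrm{GF}(K)$, so after $h$ the run visits $H$ or leaves $C$. A visit to $H$ offers an exit into $C$. So does a move out of $C$, since it is an opponent's move and its source has a successor in $C$. The strategy $\sigma$ can win at that exit, and hence at $h$.

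*(C2).* Let $h$ end in $A$. By (F3) and the absence of mistakes, $\rho$ stays in $A$ after $h$. So it is not in $\mathrm{GF}(K)$, and must be winning. Any other run of $O^n$ through $h$ consistent with $\sigma$ takes an exit, which ends in $A$ by (F3). The strategy $\sigma$ cannot lose there. ∎

Proposition 4.2 for round $n$ now follows from Lemma 4.5 and (1). This completes the induction.

### 4.3 Bounding the number of rounds

Call round $n$ *quiet* if $E^n$ and all the sets $C^n_i$ and $A^n_i$ are unchanged in round $n+1$. Put $N=|E|+2|P||V|$.

**Proposition 4.6.** *At most $N$ rounds are not quiet. If round $n$ is quiet, then so is round $n+1$, and $S^*=S^{n+2}$. In particular, $S^*=S^{N+2}\neq\emptyset$.*

*Proof.* The sets $E^n$ and $C^n_i$ decrease with $n$, and the sets $A^n_i$ increase by Lemma 4.4. This gives the first claim.

If round $n$ is quiet, then round $n+1$ imposes the same conditions as round $n$. So $G^{n+2}=G^{n+1}$ and $O^{n+2}=O^{n+1}$. The pair $(G^m,O^m)$ determines $C^m_i$ and $A^m_i$, so round $n+1$ is quiet.

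A strategy $\sigma\in S^m_i$ survives round $m$ exactly when it satisfies (C1) and (C2) for that round at all histories consistent with it. These conditions are void at histories of level below $m$. The other histories consistent with $\sigma$ are histories of $G^m$, and there the conditions involve only $C^m_i$, $A^m_i$ and $O^m$. So the test is the same for $m=n+1$ and $m=n+2$. Thus $S^{n+3}=S^{n+2}$, and the elimination has stopped. ∎

### 4.4 Algorithm for Muller conditions

*Proof of Theorem 4.1.* We represent $O^n$ by the graph $G^n$ and a Muller circuit, which is the constant *true* for $n=0$.

Given this representation, $C^n_i$ is the winning region of a circuit Muller game in which one player owns all states. It determines $H^n_i$. Then $A^n_i$ is the winning region of a two-player circuit Muller game. Both regions are computable in polynomial space by Theorem 2.1.

Proposition 4.2 now gives the representation of $O^{n+1}$. The circuit gains one conjunct per player, each of size linear in the input. After $N+2$ rounds we have a representation of $O^*$ of polynomial size. A last one-player game decides whether some run from $s$ belongs to

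$$O^*\cap\bigcap_{i\in W}\mathrm{Win}_i\ \setminus\ \bigcup_{i\in L}\mathrm{Win}_i.$$

For hardness, take a two-player zero-sum circuit Muller game, and put $W=\{1\}$ and $L=\emptyset$. By determinacy, $s$ is $0$-sure for one of the players. By (C2), that player wins from $s$ under every profile of $S^1$. Since $S^*\ne\emptyset$, the instance is positive exactly when player 1 wins the zero-sum game. ∎

### 4.5 Büchi objectives

**Theorem 4.7.** *If every player has a Büchi condition, the winning coalition problem is in P.*

*Proof.* By Proposition 4.2, $O^n$ consists of the runs of $G^n$ that visit each of the sets $V$ and $F_j\cup K^m_j$ (for $j\in P$ and $m<n$) infinitely often. So $C^n_i$ is found by computing strongly connected components. The final test is similar, with the components computed after deleting the sets $F_j$ for $j\in L$.

To find $A^n_i$, add to $G^n$ a counter that waits for the listed sets in turn. It completes infinitely many cycles exactly on the runs of $O^n$. Give each position the largest colour that applies:

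- 4 if its state is in $F_i$;
- 3 if the counter has just completed a cycle;
- 2 if its state is in $H^n_i$;
- 1 in any case.

A run is in $\Omega^n_i$ exactly when the largest colour seen infinitely often is even. Parity games with a fixed number of colours are solvable in polynomial time [13], and $N+2$ rounds suffice. ∎

### 4.6 Model-checking under admissibility

**Theorem 4.8.** *For Muller conditions given by circuits, model-checking under admissibility is PSPACE-complete.*

*Proof.* Deciding whether all runs from a state of a finite graph satisfy an LTL formula is PSPACE-complete [12]. This is the special case of a single player who wins every run, which gives hardness.

For membership, compute the graph and circuit representing $O^*$. For each set $F\subseteq V$ accepted by the circuit, check on that graph, from $s$, the formula

$$\Big(\bigwedge_{v\in F}\mathsf{GF}\,v\ \wedge\bigwedge_{v\notin F}\neg\mathsf{GF}\,v\Big)\rightarrow\psi.$$

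All these checks can reuse the same polynomial space. ∎

## 5 Weak objectives

**Theorem 5.1.** *For weak Muller conditions given by circuits, the winning coalition problem is PSPACE-complete. It is PSPACE-hard already for safety conditions, and for reachability conditions, with $|W|=1$ and $L=\emptyset$. The number of players is part of the input.*

*Proof of membership.* Record the set $R$ of visited states. The new game has states $(R,s)$ with $s\in R$, and edges $(R,s)\to(R\cup\{t\},t)$ for $(s,t)\in E$. Its objectives depend on the final value of $R$, so they are prefix-independent.

By Theorem 3.1 and induction, each $S^n_i$ is a product of non-empty factors, one for each initial state. Each factor depends only on the game tree from that state. We may therefore solve the new game from $(\{s\},s)$.

Call the states with first component $R$ the *layer* $R$. The layers $R'\supseteq R$ form a game of their own. Suppose that the sets $E^n,C^n_i,A^n_i$ are constant from round $k$ on all layers $R'\supsetneq R$. They change at most $N$ times on layer $R$, where $N$ refers to the original game. By Proposition 4.6 they are constant there from round $k+N$. Induction on $|V\setminus R|$ gives $S^*=S^{|V|N+2}$.

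We compute the data of round $n$ on layer $R$ recursively.

- The data of the rounds $m<n$ give the edges of $G^n$ that start in the layer. They also give a circuit for the runs of $O^n$ that stay in the layer.
- The data of round $n$ on the layers $R\cup\{t\}$, for $t\notin R$, tell which successors outside the layer lie in $C^n_i$ and which lie in $A^n_i$.

Replace these successors by winning or losing sinks accordingly. Then $C^n_i$, and after it $A^n_i$, is obtained on the layer from a circuit Muller game of polynomial size. Every recursive call lowers $n+|V\setminus R|$, and each call stores polynomially many bits. The final test is computed by the same recursion as $C^n_i$. ∎

*Proof of hardness.* Take a quantified Boolean formula whose matrix is in conjunctive normal form. The players are Eve, Adam and one player for each literal.

In the order of the quantifiers, Eve sets the existential variables and Adam the universal ones. A literal $y$ is made true by visiting a state named $y$. Adam then picks a clause, and Eve picks a literal $y$ in it. Finally, player $y$ moves to one of two sinks, $\top_y$ or $\bot_y$.

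Eve wins exactly at the sinks $\top_y$, and Adam exactly at the sinks $\bot_y$. Both objectives can be written as safety or as reachability conditions. Player $y$ must avoid $\{y,\top_y\}$ in the safety version, and must reach $\{y,\bot_y\}$ in the reachability version. Put $W=\{\text{Eve}\}$ and $L=\emptyset$.

If $y$ is false, every member of $S^1_y$ moves to $\bot_y$, by (C2). If $y$ is true, the move does not affect the payoff of player $y$, so changing it preserves membership in every $S^n_y$.

If the formula is false, Adam can force a false literal. The initial state is then $1$-sure for him, and Eve loses under every profile of $S^2$.

If the formula is true, take $n$ with $S^n=S^*$. Choose a profile of $S^n_{-\text{Eve}}$ in which each player $y$ moves to $\top_y$ whenever $y$ is true. Eve wins against it by forcing a true literal, so the initial state is $n$-hopeful for her. By (C1), each of her strategies in $S^{n+1}=S^*$ wins against some profile of $S^*_{-\text{Eve}}$. ∎

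## 6 Conclusion

In turn-based games with win-or-lose objectives, the strategies that survive a given number of rounds are those that are best, for one linear ranking, at every history they allow. With prefix-independent objectives on a finite graph, each round then costs one emptiness computation and one zero-sum game per player, both defined from the current outcomes. This gives the PSPACE bound of [6] for Muller objectives and a polynomial bound for Büchi objectives.
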